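# A Short Convergence Proof for SPSA with Measurement Reuse

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

SPSA2-1UH is a one-measurement form of Simultaneous Perturbation Stochastic Approximation (SPSA) that cycles through Hadamard perturbations and subtracts a stored measurement from each new one. We give a short, self-contained proof of the theorem of Abdulla and Bhatnagar that its iterates converge w.p. 1. Over a full cycle, the algorithm takes one noisy gradient step, and the stored measurement contributes only a summable error. As in the original theorem, we assume power-law step-sizes, martingale-difference noise, measurements with bounded second moments, and infinitely many visits to a compact subset of the domain of attraction of an asymptotically stable minimum. The gradient need only be locally Lipschitz. Its uniform continuity, a third derivative of the objective, and a priori boundedness of the iterates are not required.

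## 1 INTRODUCTION

SPSA (Spall 1992) minimizes a function $L$ from two noisy measurements per iteration. The one-measurement form in (Spall 1997) halves this cost, but its gradient estimate includes the value of $L$ divided by the vanishing perturbation size. Deterministic perturbations that average out this term were constructed from Hadamard matrices in (Bhatnagar, Fu, Marcus, and Wang 2003), and a general analysis of deterministic perturbations appears in (Xiong, Wang, and Fu 2002). The algorithm SPSA2-1UH of (Abdulla and Bhatnagar 2006) also subtracts a measurement that is refreshed once per cycle. Theorem 1 of that paper states its convergence w.p. 1. The proof expands both the current and the stored measurement, and controls the resulting terms separately using results of (Xiong, Wang, and Fu 2002).

In this work, we derive the theorem from a single estimate for a whole cycle (cf. Section 2) and compare the proof with earlier ones (cf. Section 3). The tools are known. Sums over a perturbation cycle are used in (Bhatnagar, Fu, Marcus, and Wang 2003) and (Chandramouli et al. 2017). Viewing a cycle as one gradient step, with an error quadratic in the step-size, is standard for incremental gradient methods (Bertsekas and Tsitsiklis 2000). Our last step, which we prove in full, is the ODE argument of (Kushner and Clark 1978); see also (Benaïm 1999). The simplification comes from starting each cycle at a refresh, and freezing the iterate and the step-sizes *before* expanding $L$. The stored measurement is then a constant multiplying a zero sum, so it never has to be expanded.

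We now fix the setting. Let $L:\mathbb R^p\to\mathbb R$ have gradient $g$. Given the iterate $\theta_k$ and a perturbation $\Delta_k$, one observes
$$Y_k=L(\theta_k^+)+\epsilon_k^+,\qquad \theta_k^+=\theta_k+c_k\Delta_k,$$
and makes an update with step-size $a_k$. Write $h_k=a_k/c_k$ and $\mathcal F_k=\sigma(\theta_0,\dots,\theta_k)$.

**Assumption 1** *The step-sizes are positive, with $a_k=ak^{-\alpha}$ and $c_k=ck^{-\gamma}$ for $k\ge1$, where $0<\alpha,\gamma\le1$. Further, $\sum_k a_k=\infty$ and $\sum_k h_k^2<\infty$.*

**Assumption 2** *$E(\epsilon_k^+\mid\mathcal F_k)=0$ for all $k$, and both $E(\epsilon_k^+)^2$ and $EL^2(\theta_k^+)$ are bounded in $k$.*

**Assumption 3** *The gradient $g$ is locally Lipschitz.*

**Assumption 4** *The point $\theta^*$ is an asymptotically stable equilibrium of $\dot x=-g(x)$, with domain of attraction $D$. There is a compact $S\subset D$ such that, w.p. 1, $\theta_k\in S$ infinitely often.*

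These conditions all hold in the setting of (Abdulla and Bhatnagar 2006), which adopts those of (Spall 1992) and (Spall 1997). That paper displays the mean-zero condition given $(\theta_k,\Delta_k)$, but its martingale arguments use it given $\mathcal F_k$, as we do. Assumption 3 follows from its requirement that $L$ be twice continuously differentiable. Assumption 4 consists of A4 and A5 of (Spall 1992).

## 2 ALGORITHM SPSA2-1UH

Take a normalized Hadamard matrix with $q=2^{\lceil\log_2(p+1)\rceil}$ rows. Its entries are $\pm1$, its columns are orthogonal, and its first column consists of ones. Keep any $p$ of the other columns, and let $\Delta_k$ run cyclically through the rows of the resulting matrix. Orthogonality gives, for every $n$,
$$\sum_{k=n+1}^{n+q}\Delta_k=0,\qquad \sum_{k=n+1}^{n+q}\Delta_k\Delta_k^T=qI. \tag{1}$$
Dividing by a component of $\Delta_k$ is the same as multiplying by it. The algorithm, started from $\theta_0$ and a constant $\bar L_0$, therefore reads as follows.

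**Algorithm 1 (SPSA2-1UH)** *For $k\ge0$:*

1. *Set $\theta_{k+1}=\theta_k-h_k(Y_k-\bar L_k)\Delta_k$.*
2. *Set $\bar L_{k+1}=Y_k$ if $q$ divides $k$, and $\bar L_{k+1}=\bar L_k$ otherwise.*

Thus, whenever $n$ is a multiple of $q$,
$$\theta_{k+1}=\theta_k-h_k(Y_k-Y_n)\Delta_k,\qquad n<k\le n+q. \tag{2}$$
The measurements can be recovered successively from the increments of the iterates. Hence $\epsilon_k^+$ is $\mathcal F_{k+1}$-measurable, and $\{\epsilon_k^+\}$ is a martingale difference sequence.

### 2.1 Convergence Analysis

For cycle $j\ge1$, put $n=jq$ and define
$$x_j=\theta_{n+1},\qquad s_j=qa_n,\qquad w_j=h_n\sum_{k=n+1}^{n+q}\epsilon_k^+\Delta_k,\qquad u_j=h_n\Big(1+\sum_{k=n}^{n+q}|Y_k|\Big).$$
By Assumption 2, both $Eu_j^2$ and $E\|w_j\|^2$ are $O(h_n^2)$. So $\sum_j u_j^2$ has finite expectation, and the partial sums of $\sum_j w_j$ form an $L^2$-bounded martingale. It follows that, w.p. 1,
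$$\sum_j u_j^2<\infty\qquad\text{and}\qquad \sum_j w_j\ \text{ converges}. \tag{3}$$

The rest of the argument is deterministic. Fix a sample path on which (3) holds and $\theta_k\in S$ infinitely often. Constants may depend on this path, but not on the iteration or cycle index. Since $h_k$ decreases for $k\ge1$, (2) gives
$$\max_{n<k\le n+q}\|\theta_k-x_j\|\le q\sqrt p\,u_j\to0. \tag{4}$$

**Lemma 1** *Under Assumptions 1–3, on a path satisfying (3), for every $R>0$,*
$$x_{j+1}=x_j-s_jg(x_j)-w_j+O(s_jc_{jq}+u_j^2) \tag{5}$$
*uniformly over those $j$ for which $\|x_j\|\le R$.*

*Proof:* Let $n=jq<k\le n+q$. Since $\alpha-\gamma<1$, we have $1/n=O(h_n)$. The power-law form of the step-sizes then gives
$$h_k-h_n=O(h_n/n)=O(h_n^2),\qquad c_k-c_n=O(1/n)=O(h_n).$$
Together with (4) and $h_n\le u_j$, this shows that $\theta_k^+=x_j+c_n\Delta_k+O(u_j)$. All the points involved lie in a fixed ball, on which $L$ and $g$ are Lipschitz. Therefore
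$$Y_k=L(x_j)+c_n\Delta_k^Tg(x_j)+\epsilon_k^++O(c_n^2+u_j).$$
Since $|Y_k-Y_n|\le u_j/h_n$, replacing $h_k$ by $h_n$ in (2) costs $O(h_nu_j)$. Summing (2) over the cycle now yields
$$x_j-x_{j+1}=h_n\big(L(x_j)-Y_n\big)\sum_k\Delta_k+a_n\sum_k\Delta_k\Delta_k^Tg(x_j)+w_j+O(a_nc_n+h_nu_j).$$
By (1), the first term on the right is zero and the second is $s_jg(x_j)$. As $h_n\le u_j$, this proves (5). □

The stored measurement and its noise now survive only in the summable error $u_j^2$. It remains to compare (5) with the gradient flow.

**Theorem 1** *Under Assumptions 1–4, the iterates of SPSA2-1UH satisfy $\theta_k\to\theta^*$ w.p. 1.*

*Proof:* Translate so that $\theta^*=0$, and let $\phi_t$ be the flow of $\dot x=-g(x)$. By (4), it suffices to prove $x_j\to0$. Fix any $\eta>0$ small enough that $B=\{x:\|x\|\le2\eta\}$ lies in $D$.

By stability, there is an open ball $U\subset B$ about $0$ whose forward orbits stay within $\eta$ of $0$. The sets $\phi_t^{-1}(U)$, $t\ge0$, are open, and their union is $D$. We can thus choose a compact $K\subset D$ containing $B$ and a neighborhood of $S$. By (4), $x_j\in K$ infinitely often. Finitely many of the sets $\phi_t^{-1}(U)$ cover $K$, so for some $T>0$,
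$$\|\phi_t(x)\|\le\eta\qquad\text{for all }x\in K,\ t\ge T. \tag{6}$$
The forward orbits from $K$ are therefore uniformly bounded in norm, say by $R-\eta$. Let $\Lambda$ be a Lipschitz constant of $g$ on $\{\|x\|\le R\}$.

Set $t_j=\sum_{i=1}^{j-1}s_i$, which tends to infinity by Assumption 1. We claim that for all large $j$,
$$x_j\in K\quad\Longrightarrow\quad x_m\in B\ \text{ whenever }\ t_m\in[t_j+T,\ t_j+3T]. \tag{7}$$
Suppose $x_j\in K$. For $m\ge j$, put $z_m=\phi_{t_m-t_j}(x_j)$ and $d_m=\|x_m-z_m\|$, so that $d_j=0$. Integrating the ODE over one step gives
$$z_{i+1}=z_i-s_ig(z_i)+O(s_i^2),$$
where $s_i=qc_{iq}h_{iq}=O(u_i)$. If $t_m\le t_j+3T$ and $d_j,\dots,d_{m-1}\le\eta$, then $x_j,\dots,x_{m-1}$ have norm at most $R$, so Lemma 1 applies to them. Subtracting the two recursions and summing gives
$$d_m\le\delta_j+\Lambda\sum_{i=j}^{m-1}s_id_i,\qquad 
\delta_j=\sup_{l\ge j}\Big\|\sum_{i=j}^{l}w_i\Big\|+C\Big(3Tc_{jq}+\sum_{i\ge j}u_i^2\Big),$$
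with $C$ independent of $j$ and $m$. By (3), $\delta_j\to0$. Once $\delta_je^{3\Lambda T}\le\eta$, induction on $m$ shows that
$$d_m\le\delta_j\prod_{i=j}^{m-1}(1+\Lambda s_i)\le\delta_je^{3\Lambda T}\le\eta\qquad\text{for } t_j\le t_m\le t_j+3T.$$
With (6), this proves (7).

Finally, choose $j$ with $x_j\in K$, so large that (7) holds from $j$ onward and $s_i\le T$ for all $i\ge j$. Some index $j'$ has $t_{j'}\in[t_j+T,t_j+2T]$. Then $x_{j'}\in B\subset K$, so (7) applies again from $j'$. The new time interval meets the previous one and ends at least $T$ later. Repeating this covers $[t_j+T,\infty)$, and hence $\|x_m\|\le2\eta$ for all large $m$. Since $\eta$ can be arbitrarily small, $x_j\to0$. □

The same proof covers a refresh at any other fixed position $r$ in the cycle, by taking $n=jq+r$. Replacing the stored value $Y_n$ by $0$ proves, under the same assumptions, the convergence of SPSA2-1H, the corresponding algorithm without reuse.

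## 3 COMPARISON

The proof in (Abdulla and Bhatnagar 2006) works one iteration at a time and has six error terms to control. There are two gradient remainders, two perturbation cross terms, a difference of function values, and a difference of noises. It uses two noise conditions from (Xiong, Wang, and Fu 2002), two applications of Lemma 2.2 of that paper, and the proof of its Proposition 2.3. It also needs a delayed martingale argument, because the reused noise does not have conditional mean zero.

Lemma 1 replaces this term-by-term analysis with one Taylor expansion and the identities (1). The reused noise cancels as part of $Y_n$, so only fresh noise enters the martingale. The only outside results needed for Theorem 1 are the convergence of $L^2$-bounded martingales and the basic existence and continuous-dependence theorem for ODEs. All estimates involving $g$ are made on a bounded set, which is why neither its uniform continuity nor boundedness of the iterates has to be assumed.

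The closest later analysis that we know of is (Chandramouli et al. 2017, Lemmas 3 and 4, Theorem 6). It treats one-measurement updates without reuse, assumes bounded iterates and a globally Lipschitz objective, and finishes by citing a stochastic approximation theorem. Its bound on the function-value term over a cycle is $o(h_n)$. Since $h_n/a_n\to\infty$, that bound alone does not make the term negligible, whereas the summable bound $O(u_j^2)$ in (5) does. The algorithms of (Prashanth et al. 2018) avoid this issue by holding the parameter fixed throughout each cycle, which SPSA2-1UH does not do.

## 4 FUTURE DIRECTIONS

Like the original theorem, Theorem 1 assumes a moment bound on the measurements and recurrence of the iterates. For noise-free one-measurement SPSA with random perturbations, (Lauand and Meyn 2026) show that divergence can occur even for a quadratic objective, and they restore stability with a state-dependent perturbation size. It would be useful to know whether a similar modification of SPSA2-1UH allows these two assumptions to be replaced by conditions on $L$ and the noise alone. Another question is whether a finer version of (5) yields asymptotic normality for SPSA2-1UH.
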